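\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\df}{\mathrm{df}}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[SURE and reduced rank tensor estimation]{Degrees of freedom and the bias of Stein's risk estimate for reduced rank tensor estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a matrix observed in Gaussian noise, Stein's unbiased risk estimate (SURE) is valid for the best approximation of fixed rank. We study the same question for tensors of fixed order $k\ge3$ whose dimensions grow proportionally to $n$. For the best rank one approximation, and any mean with multilinear rank $o(n)$ and spectral norm $(\beta+o(1))\sigma\sqrt n$, we find the limits of the degrees of freedom and of the divergence, except at one explicit value $\beta=\beta_c$. Above $\beta_c$ the two agree to first order. Below $\beta_c$ they differ by an explicit multiple of $n$. For large cubic tensors of order three with mean zero, SURE is on average less than a quarter of the risk. For cubic tensors with mean zero we also find both limits for the best Tucker approximation of every fixed rank $(r,\dots,r)$. In that setting, and for $k\ge4$, minimizing SURE over a fixed range of ranks selects the largest one with probability tending to one.
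\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be a real $n_1\times\dots\times n_k$ tensor with independent Gaussian entries, mean $\mu$ and known variance $\sigma^2$. We write $|Y|$ for the Frobenius norm, $Y_{(i)}$ for the matrix obtained by unfolding $Y$ along mode $i$, and
$$\|Y\|=\max_{|x_1|=\dots=|x_k|=1}\ip{Y}{x_1\otimes\dots\otimes x_k}$$
for the spectral norm. The reduced rank estimator $\hat\mu(r)$ is the point nearest to $Y$ in the closed cone
$$M_r=\{X\mid \rank X_{(i)}\le r\text{ for }i=1,\dots,k\}.$$
It is the best rank one approximation for $r=1$, and the best Tucker approximation of rank $(r,\dots,r)$ in general. With
$$\df=\sigma^{-2}E\ip{\hat\mu}{Y-\mu},\qquad \SURE=|Y-\hat\mu|^2-\sigma^2n_1\cdots n_k+2\sigma^2\,\nabla\cdot\hat\mu,$$
the risk satisfies
\begin{equation}\label{eq:bias}
E|\hat\mu-\mu|^2-E(\SURE)=2\sigma^2\big(\df-E(\nabla\cdot\hat\mu)\big).
\end{equation}

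For $k=2$, formulas for the divergence were given by \cite{Candes} and \cite{Mukherjee}, and \cite{Hansen} proved that \eqref{eq:bias} vanishes although the estimator is discontinuous. \cite{Gerard} derived SURE formulas for tensor estimators built from the higher order singular value decomposition, but these are not least squares estimators. For least squares over an arbitrary closed set, \cite{HS} showed that \eqref{eq:bias} is nonnegative and represented it by a singular measure. They left open how to bound or estimate it. \cite{Mikkelsen} express the bias of piecewise Lipschitz estimators as an integral over the set of jumps, but for tensors no usable description of that set is available.

This paper evaluates \eqref{eq:bias} to first order when $k\ge3$ and $r$ are fixed and the $n_i$ grow proportionally to $n$. Theorem \ref{thm:one} treats $r=1$, all aspect ratios, and means of multilinear rank $o(n)$ whose spectral norm is asymptotically a noncritical multiple of $\sigma\sqrt n$. The bias is $o(n\sigma^2)$ above the critical value and of exact order $n\sigma^2$ below it. Theorem \ref{thm:tucker} treats every fixed $r$ at $\mu=0$, under a condition on the aspect ratios that holds for cubic tensors. For example, a rank one fit to $n\times n\times n$ noise has about $3n$ parameters, divergence $5.13n$ and $8.24n$ degrees of freedom.

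Some of the constants below are known from other work. The spectral norm of symmetric noise is the ground state energy of a spherical spin glass \citep{ABC,Subag17}. In the nonsymmetric case, \cite{Subag23} computed this energy assuming convergence of the free energy, \cite{Dartois} gave an upper bound by counting critical points, and \cite{Bates} treated balanced models. For a symmetric rank one mean, \cite{BMMN} counted local maxima and \cite{JLM} found the threshold and the overlap of the least squares estimator. \cite{Goulart} and, for rectangular tensors, \cite{Seddik} derived the supercritical singular value and overlaps by applying Stein's lemma to critical points that are assumed to behave regularly. We claim no priority for these formulas, but we prove what we need of them for all aspect ratios and without such assumptions. The contribution is the evaluation of the divergence and of the bias, including the Tucker case. It identifies where an application of Stein's lemma gives the right answer, and the size of the error where it does not.

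\section{Stein's lemma}

Throughout, $k\ge3$ and $r$ are fixed, $n\to\infty$ and $n_i/n\to c_i\in(0,\infty)$. The mean depends on $n$ and is assumed to satisfy
\begin{equation}\label{eq:A}
\max_i\rank\mu_{(i)}=o(n),\qquad \frac{\|\mu\|}{\sigma\sqrt n}\to\beta\in[0,\infty).
\end{equation}
In this section and in all proofs we scale the data so that $\sigma^2=1/n$, and we put $Z=Y-\mu$.

The function
$$f_r(Y)=|\hat\mu(r)|=\max\{\ip YX\mid X\in M_r,\ |X|=1\}$$
is convex and $1$-Lipschitz. We have $f_r\le r^{k/2}\|\cdot\|$, and $E\|Z\|=O(1)$ by a net argument. By Gaussian concentration, $f_r(Y)$ has bounded moments and $f_r(Y)-Ef_r(Y)\to0$ in probability.

What remains of Stein's lemma is an inequality, which for $\chi=1$ is due to \cite{HS}. Almost everywhere $\hat\mu=\hat\mu(r)$ is the gradient of the convex function $f_r^2/2$. Its distributional divergence is therefore a nonnegative measure with absolutely continuous part $\nabla\cdot\hat\mu$. Integrating against $\chi$ times the Gaussian density gives
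\begin{equation}\label{eq:stein}
E(\chi\,\nabla\cdot\hat\mu)\le E\big(n\chi\ip{\hat\mu}{Z}-\ip{\nabla\chi}{\hat\mu}\big)
\end{equation}
for every Lipschitz function $\chi(Y)\in[0,1]$. In particular, $E(\nabla\cdot\hat\mu)\le\df$. Taking for $\chi$ a function of $f_r$, we also see that if $f_r(Y)$ converges in probability to a constant $\Lambda$, then
\begin{equation}\label{eq:trunc}
E\big(\nabla\cdot\hat\mu\ 1(|f_r(Y)-\Lambda|>\eps)\big)=o(n)\quad\text{for all }\eps>0.
\end{equation}

\subsection*{The divergence}

Let $\times_i$ denote multiplication by a matrix along mode $i$. The tensors whose unfoldings all have rank $r$ form a manifold $M_r^\circ$ of dimension $m=r^k+\sum_ir(n_i-r)$. Its points are $X=S\times_1U_1\cdots\times_kU_k$, where $U_i$ has $r$ orthonormal columns and the $r\times\dots\times r$ core $S$ is \emph{regular}, meaning that all the matrices
$$A_i=S_{(i)}S_{(i)}^T$$
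are invertible. With $U_i^\perp$ an orthonormal complement of $U_i$, the map
$$(T,\Xi_1,\dots,\Xi_k)\mapsto(S+T)\times_1(U_1+U_1^\perp\Xi_1A_1^{-1/2})\cdots\times_k(U_k+U_k^\perp\Xi_kA_k^{-1/2})$$
is a chart whose differential at $0$ is an isometry. For $R$ normal to $M_r^\circ$ at $X$, let $W=W(X,R)$ be the Hessian at $0$ of the inner product of $R$ with this chart. We index its blocks by $0,1,\dots,k$, with $0$ for the core. The diagonal blocks vanish. If $Y=X+R$, then $X$ is a critical point of $|Y-\cdot|^2/2$ on $M_r^\circ$ with Hessian $I-W$.

\begin{lem}\label{lem:div}
For almost all $Y$, every critical point on $M_r^\circ$ is nondegenerate, $\hat\mu(r)$ is unique and belongs to $M_r^\circ$, and $\nabla\cdot\hat\mu(r)=\tr(I-W)^{-1}$.
\end{lem}

\begin{proof}
Nondegeneracy is Sard's theorem for $(X,R)\mapsto X+R$, and uniqueness holds wherever $f_r^2$ is differentiable. Suppose that a nearest point $X$ has, say, $\rho=\rank X_{(1)}<r$. Let $V_1$ be the column space of $X_{(1)}$, and for $j\ge2$ let $V_j$ be an $r$-dimensional space containing that of $X_{(j)}$. For $e\perp V_1$ we have $X+e\otimes V_2\otimes\dots\otimes V_k\subseteq M_r$. Hence $Y-X$ is orthogonal to $V_1^\perp\otimes V_2\otimes\dots\otimes V_k$, which has dimension $(n_1-\rho)r^{k-1}$.

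Consider the manifold of tensors with the same ranks as $X$. Its tangent space meets this subspace in dimension at most $(n_1-\rho)\rho$, so $Y-X$ is confined to a proper subspace of its normal space. Such $Y$ form a semialgebraic set of positive codimension. For the remaining $Y$, the inverse function theorem shows that the differential of $\hat\mu(r)$ is $(I-W)^{-1}$ on the tangent space and zero on the normal space.
\end{proof}

Let $W^S$ denote $W(X,R)$ when $R$ is the normal component of $Z$. Up to conjugation, its law depends on $X$ only through $S$. Its blocks above the diagonal are independent, since they involve orthogonal components of $Z$. For a tuple $L=(L_1,\dots,L_k)$ of symmetric $r\times r$ matrices define
$$\eta_i(L)=\sum_{j\ne i}(S\times_jL_j)_{(i)}S_{(i)}^T,\qquad B(L)=\sum_i\tr L_i\eta_i(L)=\sum_{i\ne j}\ip{S\times_iL_i}{S\times_jL_j}.$$
The map $\eta$ is self-adjoint and preserves positive semidefiniteness. Directly from the chart, for $i\ge1$,
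\begin{equation}\label{eq:cov}
\sum_{j\ge1}E\,W^S_{ij}(I\otimes N_j)W^S_{ji}=I\otimes A_i^{-1/2}\eta_i(L)A_i^{-1/2},
\end{equation}
where $L_j=n^{-1}(n_j-r)A_j^{-1/2}N_jA_j^{-1/2}$. We use three known facts about Gaussian matrices. All constants and limits are locally uniform in the regular core $S$.

(G1) The map $R\mapsto W$ is bounded in Frobenius norm, uniformly in $n$. Thus, for Lipschitz $h$, $\tr h(W^S)$ is an $O(1)$-Lipschitz function of a standard Gaussian vector, and it is sub-Gaussian around its mean with variance proxy $O(1)$.

(G2) Apart from $r^k$ rows and columns, $W^S$ is a Gaussian block matrix with covariance \eqref{eq:cov}. By the operator valued semicircle law \citep{Helton,Rashidi,BBH}, $n^{-1}E\tr h(W^S)\to\int h\dd\nu_S$ for Lipschitz $h$. The measure $\nu_S$ is weakly continuous in $S$ and has locally uniformly bounded support. For $z$ to the right of the support,
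\begin{equation}\label{eq:mde}
\int\frac{\nu_S(\mathrm dw)}{z-w}=\sum_i\tr A_iL_i(z),\qquad c_iL_i(z)^{-1}=zA_i-\eta_i(L(z)),
\end{equation}
where $L_i(z)=\int(z-w)^{-1}\nu_i(\mathrm dw)$ for a positive semidefinite matrix measure $\nu_i$ of total mass $c_iA_i^{-1}$.

(G3) Let $W$ be a centered symmetric Gaussian $m\times m$ matrix, let $s^2=\lambda_{\max}(EW^2)$, and let $v^2$ be the norm of the covariance matrix of its entries. For every deterministic $N\succ0$, with probability at least $1-e^{-u^2}$,
$$\lambda_{\max}(W)\le\lambda_{\max}(N^{-1}+EWNW)+C\big(\sqrt{vs}\,(\log m)^{3/4}+vu\big).$$
This is the spectral inclusion theorem of \cite{BBH} combined with the formula of \cite{Lehner}. For $W^S$ we have $s=O(1)$ and $v=O(n^{-1/2})$.

\subsection*{Counting local minima}

Define
$$H(S)=-\frac{|S|^2}2+\sum_i\frac{c_i}2\big(r+\log\det(A_i/c_i)\big)+\int\log(1-w)_+\,\nu_S(\mathrm dw),$$
with $H(S)=-\infty$ if $S$ is not regular. The integral is nonpositive because $\nu_S$ is centered, and $H$ is upper semicontinuous. To the right of the support,
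$$\int\log(z-w)\,\nu_S(\mathrm dw)=\sum_i\big(z\tr A_iL_i-c_i\log\det(A_iL_i/c_i)-c_ir\big)-\tfrac12B(L),$$
where $L=L(z)$. Indeed, both sides have the same derivative by \eqref{eq:mde}, and their difference vanishes at infinity. If $\nu_S$ is supported in $(-\infty,1)$, it follows that $H(S)=G(L(1))$, where
\begin{equation}\label{eq:G}
G(L)=-\frac12\Big|S-\sum_iS\times_iL_i\Big|^2+\frac12\sum_i\big(\tr A_iL_i^2-c_i\log\det(A_iL_i^2/c_i)-c_ir\big).
\end{equation}

We consider two cases. In the first, $\mu=0$ and the \emph{parameter} of $X$ is its core $S$, up to orthogonal changes of basis. In the second, $r=1$ and $X=dx$, where $d>0$ and $x=x_1\otimes\dots\otimes x_k$ has unit factors. The parameter is then $(d,t,q)$, where $t=\ip\mu x$ and $q_i\in[0,1]$ is the squared length of the projection of $x_i$ onto the column space of $\mu_{(i)}$. Note that
\begin{equation}\label{eq:tq}
|t|\le\|\mu\|\prod_i\sqrt{q_i},\quad\text{with equality if $\mu$ has rank one.}
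\end{equation}
With $H(d)$ the value of $H$ at the scalar core $d$, put
\begin{gather*}
H(d,t,q)=H(d)+dt-\frac{t^2}2-\sum_iJ_i(t,q_i),\\
J_i(t,q)=\frac{t^2(1-q)}{2q}-\frac{c_i}2\log(1-q).
\end{gather*}
With $J_i(0,0)=0$, this function is also upper semicontinuous.

When $R$ is the normal component of $Y$ we have $W=W^S+W^\mu$ with $W^\mu$ deterministic. In the second case, block $(i,j)$ of $W^\mu$ is a restriction of the contraction of $\mu/d$ with the $x_l$, $l\ne i,j$. As $k\ge3$,
\begin{equation}\label{eq:Wmu}
\rank W^\mu=o(n),\qquad\|W^\mu\|\le(k-1)\|\mu\|\max_i\sqrt{q_i}/d.
\end{equation}
Hence $\tr h(W)=\tr h(W^S)+o(n)$ for Lipschitz $h$, uniformly for $d$ bounded away from zero.

\begin{prop}\label{prop:count}
In either case, let $F$ be a compact set of parameters and let $\delta\ge0$. For each $X$ with parameter in $F$, let $\mathcal E_X$ be a set of matrices, measurable in $X$, with $P(W^S+W^\mu\in\mathcal E_X)\le e^{-\delta n}$. Then
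$$\limsup_n\frac1n\log E\sum_X\big(1+\tr(I-W)^{-1}\big)1(W\in\mathcal E_X)\le\max_FH-\frac\delta2,$$
where the sum is over the local minimizers of $|Y-\cdot|$ on $M_r^\circ$ with parameter in $F$.
\end{prop}

\begin{proof}
Put $D=(1+\tr(I-W)^{-1})\det(I-W)1(W\prec I)$, and let $P_X$ be the projection onto the tangent space, which contains $X$. By the area formula for $(X,R)\mapsto X+R$, the expectation equals
$$\int\Big(\frac n{2\pi}\Big)^{m/2}e^{-n|X-P_X\mu|^2/2}\,E\big(D\,1(W\in\mathcal E_X)\big)\dd X,$$
where now $W=W^S+W^\mu$. The volume element is $\prod_i\det(A_i)^{(n_i-r)/2}\dd S$ times the volume elements of $k$ Grassmannians, which have total volumes $(2\pi e/n_i)^{rn_i/2}e^{o(n)}$. Together with the normalizing constant, these factors give the second term of $H(S)$.

If $W\prec I$, all principal minors of $I-W$ are at most one by Hadamard's inequality, so $D\le1+m$. The cores with $\min_i\det A_i\le\eps$ therefore contribute at an exponential rate that tends to $-\infty$ as $\eps\to0$. For the other cores, use the Lipschitz function $h_K(w)=\max\{-K,\log(1-w)_+\}$. We have $D\le(1+me^K)\exp\tr h_K(W)$. By the Cauchy--Schwarz inequality, (G1), (G2) and \eqref{eq:Wmu},
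$$E\big(D\,1(W\in\mathcal E_X)\big)\le\exp\Big(n\int h_K\dd\nu_S-\frac{\delta n}2+o(n)\Big).$$

In the second case, let $v_i$ be the contraction of $\mu$ with all $x_j$, $j\neq i$. It lies in the column space of $\mu_{(i)}$ and $\ip{v_i}{x_i}=t$, so $q_i|v_i|^2\ge t^2$. Thus
$$|X-P_X\mu|^2=(d-t)^2+\sum_i(|v_i|^2-t^2)\ge(d-t)^2+\sum_i\frac{t^2(1-q_i)}{q_i}.$$
For uniformly distributed $x_i$, the $q_i$ are independent beta variables, and \eqref{eq:A} gives $\limsup n^{-1}\log P(q_i\ge q)\le\frac{c_i}2\log(1-q)$.

Covering $F$ by small boxes now proves the bound with $h_K$ in place of the logarithm in $H$. Finally let $K\to\infty$. The maxima over a compact set of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit.
\end{proof}

\section{Reduced rank estimators}

The results are expressed through the positive root $g_i(\tau)=(\sqrt{\tau^2+4c_i}-\tau)/2$ of $g(\tau+g)=c_i$ and the functions
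$$\lambda(\tau)=\tau+\sum_ig_i(\tau),\qquad Q_i(\tau)=\frac\tau{\tau+g_i(\tau)},\qquad b(\tau)=\frac{\tau}{\prod_i\sqrt{Q_i(\tau)}}.$$
Note that $1-Q_i=g_i^2/c_i$. Differentiation, using $g_i'=-g_i/(\tau+2g_i)$, shows for $\tau>0$ that $b'/b=\lambda'/\tau$ and
\begin{align}
\Gamma_i(\tau)&:=\int_0^\tau g_i=\frac{\tau g_i}2-\frac{c_i}2\log(1-Q_i),\label{eq:Gamma}\\
\Psi(\tau)&:=\int_0^\tau\lambda=\frac{\tau\lambda}2-\sum_i\frac{c_i}2\log(1-Q_i).\label{eq:Psi}
\end{align}
The function $\lambda$ is strictly convex, tends to infinity and has $\lambda'(0)=1-k/2<0$. It therefore has its minimum at some $\tau_e>0$, and $\lambda$ and $b$ increase to infinity on $[\tau_e,\infty)$. Since $(\Psi-\tau\lambda)'=-\tau\lambda'$, the equation
$$\Psi(\tau)=\tau\lambda(\tau)$$
has a unique positive root $\tau_c$, and $\tau_c>\tau_e$. Put $\lambda_c=\lambda(\tau_c)$ and $\beta_c=b(\tau_c)$. For $\beta\ge\beta_c$ let $\tau_\beta\ge\tau_c$ solve $b(\tau)=\beta$, and for $\beta<\beta_c$ let $\tau_\beta=\tau_c$.

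\begin{lem}\label{lem:flat}
Let $\tau>\tau_e$ and $d=\lambda(\tau)$, and suppose that $A_i=d^2I$ for all $i$. There is a $\delta>0$ such that $P(\lambda_{\max}(W^{S'})>1-\delta)\le e^{-\delta n}$ for large $n$ and all $S'$ in a neighborhood of $S$. Moreover,
$$\int\frac{\nu_S(\mathrm dw)}{1-w}=rd(d-\tau),\qquad H(S)=r(\Psi(\tau)-d\tau).$$
\end{lem}

\begin{proof}
Let $N$ be the scalar $d\,g_i(\tau_e)/c_i$ on block $i\ge1$ and $d/\tau_e$ on block $0$. The matrix $N^{-1}+EW^SNW^S$ is block diagonal. By \eqref{eq:cov}, its block $i\ge1$ equals $(\lambda(\tau_e)/d)I+o(1)$, where the core contributes $O(1/n)$. Its block $0$ is at most $(\tau_e+\sum_ig_i(\tau_e))I/d+o(1)$, because projecting $Z$ onto the normal space only decreases variances. These matrices are continuous in $S$, uniformly in $n$. Since $\lambda(\tau_e)<d$, the first claim follows from (G3) with $u$ a small multiple of $\sqrt n$. In particular, $\nu_S$ is supported in $(-\infty,1)$.

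The map $\eta$ preserves tuples of scalar matrices. Expanding \eqref{eq:mde} in powers of $1/z$ and continuing analytically gives $L_i(z)=\gamma_i(z)I/d$. With $s=zd-\sum_j\gamma_j$, equation \eqref{eq:mde} says that $\gamma_i=g_i(s)$ and $\lambda(s)=zd$. The $\gamma_i$ decrease in $z$, so $s$ increases in $z$ and lies on the increasing branch of $\lambda$. Hence $L_i(1)=g_i(\tau)I/d$. Insert this in \eqref{eq:mde} and \eqref{eq:G}.
\end{proof}

\begin{thm}\label{thm:one}
Let $k\ge3$, $n_i/n\to c_i\in(0,\infty)$ and $\hat\mu=\hat\mu(1)$. Assume \eqref{eq:A} with $\beta\ne\beta_c$, and put $\tau=\tau_\beta$ and $\lambda=\lambda(\tau)$. Then, in $L^1$,
$$\frac{|\hat\mu|^2}{n\sigma^2}\to\lambda^2,\qquad\frac{\nabla\cdot\hat\mu}n\to\lambda(\lambda-\tau),\qquad\frac{\ip{\hat\mu}{Y-\mu}}{n\sigma^2}\to\begin{cases}\lambda(\lambda-\tau),&\beta>\beta_c,\\ \lambda_c^2,&\beta<\beta_c.\end{cases}$$
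The last limit is also that of $\df/n$, and
$$\frac{E|\hat\mu-\mu|^2-E(\SURE)}{n\sigma^2}\to2\lambda_c\tau_c\,1(\beta<\beta_c).$$
\end{thm}

\begin{proof}
\emph{Step 1: the zeros of $H$.} Let $d=\lambda(s)$ with $s\ge\tau_c$. The function $J_i(t,\cdot)$ has the unique minimizer $Q_i(|t|)$, and its minimum is $\Gamma_i(|t|)$ by \eqref{eq:Gamma}. Lemma \ref{lem:flat} therefore gives
$$H(d,t,q)\le\big(dt-\Psi(|t|)\big)-\big(ds-\Psi(s)\big).$$
The first bracket is negative for $t<0$. For $t>0$ its derivative $d-\lambda(t)$ is strictly concave with largest root $s$, so its maximum can only be attained at $0$ or $s$. The value $ds-\Psi(s)$ is nonnegative, and it is zero only if $s=\tau_c$. Thus $H(d,t,q)\le0$ for $d\ge\lambda_c$, and equality is possible only at
\begin{equation}\label{eq:zeros}
(\lambda(s),s,Q(s)),\quad s\ge\tau_c,\qquad\text{and}\qquad(\lambda_c,0,0).
\end{equation}
Suppose that $E\|Y\|\to\Lambda\ge\lambda_c$ along a subsequence. Outside any neighborhood of the points \eqref{eq:zeros} with $d=\Lambda$, upper semicontinuity gives $H<0$ for bounded $t$ and $d$ close to $\Lambda$. By Proposition \ref{prop:count}, the parameter of $\hat\mu$ approaches this set of at most two points in probability.

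\emph{Step 2: a rank one mean above the threshold.} For a unit rank one tensor $x^0$, put $\ell_n(\beta)=E\|\beta x^0+Z\|$. This function is even, convex and $1$-Lipschitz, and $\ell_n(\beta)\ge\beta$. Let $\ell$ be a subsequential limit. If $\ell(\beta)=\lambda(s)$ with $s>\tau_c$, then Step 1 and equality in \eqref{eq:tq} give $\beta=b(s)$. So for each $\beta>\beta_c$, either $\ell(\beta)\le\lambda_c$ or $\ell(\beta)=\lambda(\tau_\beta)>\lambda_c$. The second alternative holds for large $\beta$, and by continuity it holds for all $\beta>\beta_c$. We conclude that $\ell_n(\beta)\to\lambda(\tau_\beta)$ for $\beta\ge\beta_c$, and that $(t,q)\to(\tau_\beta,Q(\tau_\beta))$ in probability for $\beta>\beta_c$.

\emph{Step 3: a rank one mean below the threshold.} We use an area argument of the kind introduced in coding theory \citep{Measson} and used for matrix estimation by \cite{Deshpande}. Let the factors of $x^0$ be independent and uniform, and let $nI_n(\beta)$ be the mutual information between $x^0$ and $Y=\beta x^0+Z$. By \cite{Guo},
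$$I_n'(\beta)=\beta\,E|x^0-E(x^0\mid Y)|^2.$$
Estimating $x^0$ by $(\tau_\beta/\beta)\hat\mu/|\hat\mu|$ shows that $\limsup I_n'(\beta)\le\beta-\tau_\beta^2/\beta$ for $\beta>\beta_c$. Fix $s>\tau_c$. Since $b'/b=\lambda'/\tau$, integration gives
$$\limsup_n\big(I_n(b(s))-I_n(\beta_c)\big)\le\frac{b(s)^2-\beta_c^2}2-\big(s\lambda(s)-\Psi(s)\big).$$
At $\beta=b(s)$, the event that $q_i\ge Q_i(s)-\eps$ for all $i$ has probability tending to one. If $x^0$ were independent of $Y$, its probability would be at most $e^{o(n)}\prod_i(1-Q_i(s)+\eps)^{n_i/2}$. The data processing inequality yields
$$\liminf_nI_n(b(s))\ge-\sum_i\frac{c_i}2\log(1-Q_i(s)).$$
Combining the last two displays with \eqref{eq:Psi},
$$\liminf_nI_n(\beta_c)\ge\frac{\beta_c^2}2-\frac{b(s)^2-s\lambda(s)}2.$$
Here $b(s)^2=s^2\prod_i(1+g_i(s)/s)=s\lambda(s)+O(s^{-2})$, so the last term vanishes as $s\to\infty$.

The relative entropy of the law of $\beta_cx^0+Z$ with respect to that of $Z$ is $K_n=n(\beta_c^2/2-I_n(\beta_c))$, and we have shown that $K_n=o(n)$. By the entropy inequality and Gaussian concentration,
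$$\ell_n(\beta_c)-\ell_n(0)\le\sqrt{2K_n/n}\to0.$$
Hence $\ell_n(\beta)\to\lambda(\tau_\beta)$ for every $\beta\ge0$.

\emph{Step 4: general means.} Let $x^0$ attain $\|\mu\|$. In each mode $i$, multiply the orthogonal complement of $x_i^0$ by an independent random sign. This leaves $E\|\mu+Z\|$ unchanged, and it averages $\mu$ to $\|\mu\|x^0$. By Jensen's inequality, $E\|Y\|\ge\ell_n(\|\mu\|)$. Every subsequential limit of $E\|Y\|$ is thus of the form $\lambda(s)$ with $s\ge\tau_\beta$.

By \eqref{eq:tq}, the parameter of $\hat\mu$ can approach $(\lambda(s),s,Q(s))$ only if $b(s)\le\beta$. For $\beta<\beta_c$ this is impossible, and Step 1 gives $(d,t,q)\to(\lambda_c,0,0)$. For $\beta>\beta_c$ the point $(\lambda_c,0,0)$ is excluded because $s>\tau_c$, so $s=\tau_\beta$ and $(d,t)\to(\lambda,\tau)$. Since $|\hat\mu|=d$ and $\ip{\hat\mu}Z=d^2-dt$ have bounded moments, the first and third limits follow.

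\emph{Step 5: the divergence.} Let $h(w)=1/\max\{1-w,\alpha\}$, with $\alpha>0$ less than half the $\delta$ that Lemma \ref{lem:flat} provides for the scalar core $\lambda$. Then $\int h\dd\nu_\lambda=\lambda(\lambda-\tau)$. Fix $\eps>0$. For $d$ close to $\lambda$, (G1), (G2) and \eqref{eq:Wmu} show that the set
$$\mathcal E=\{W\mid|n^{-1}\tr h(W)-\lambda(\lambda-\tau)|>\eps\}$$
has probability at most $e^{-cn^2}$ under the law of $W^S+W^\mu$, for some $c>0$. By Proposition \ref{prop:count}, the matrix $W$ at $\hat\mu$ lies outside $\mathcal E$ with probability tending to one.

If $\beta>\beta_c$, we use that $\nabla\cdot\hat\mu\ge\tr h(W)$. The nonnegative variable $\nabla\cdot\hat\mu/n$ is thus asymptotically at least $\lambda(\lambda-\tau)$ in probability. By \eqref{eq:stein}, its mean is at most $\df/n\to\lambda(\lambda-\tau)$. This implies convergence in $L^1$.

If $\beta<\beta_c$, we must also exclude eigenvalues of $W$ close to one. Let
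$$\mathcal E'=\mathcal E\cup\{W\mid\lambda_{\max}(W)>1-\alpha\}.$$
By Lemma \ref{lem:flat} and \eqref{eq:Wmu}, $\mathcal E'$ has probability at most $e^{-\delta n/2}$ for parameters in a compact neighborhood $F$ of $(\lambda_c,0,0)$. Shrink $F$ so that $H\le\delta/8$ on $F$. Fix $\beta'\in(\beta,\beta_c)$. By Step 1 there is an $\eps'>0$ such that $H<0$ on the compact set of parameters outside the interior of $F$ with $|d-\lambda_c|\le\eps'$ and $|t|\le\beta'\prod_i\sqrt{q_i}$.

Apply Proposition \ref{prop:count} to this set, apply it to $F$ with $\mathcal E'$, and use \eqref{eq:trunc} for $|d-\lambda_c|>\eps'$. It follows that the event $W\in\mathcal E'$ at $\hat\mu$ has probability $o(1)$ and contributes $o(n)$ to $E(\nabla\cdot\hat\mu)$. Off this event, $\nabla\cdot\hat\mu=\tr h(W)$ is within $\eps n$ of $n\lambda(\lambda-\tau)$. This proves convergence in $L^1$, and the formula for the bias follows from \eqref{eq:bias}.
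\end{proof}

Below the threshold, the norm and the divergence of the estimator behave as if the data contained a signal of strength $\beta_c$. SURE credits the fit with having found that signal, although the fit is asymptotically orthogonal to the mean.

The proof also gives a closed form estimate of the realized degrees of freedom, with a condition for its validity that can be checked from the data. It applies to local minima, which is useful because iterative algorithms need not find the global one.

\begin{cor}
Assume \eqref{eq:A} and let $\eps>0$. With probability tending to one, every local minimizer $X$ of $|Y-\cdot|$ on $M_1$ with $d=|X|/(\sigma\sqrt n)\ge\lambda_c+\eps$ satisfies
$$\Big|\frac{\ip X{Y-\mu}}{n\sigma^2}-d(d-s)\Big|\le\eps,$$
where $s>\tau_c$ solves $\lambda(s)=d$.
\end{cor}

\begin{proof}
At a critical point $\ip XZ=d(d-t)$, and $d\le\|Y\|$ is at most a constant with probability tending to one. By Step 1, $H<0$ where $d\ge\lambda_c+\eps$ and $d|t-s|\ge\eps$. Apply Proposition \ref{prop:count}.
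\end{proof}

For $r>1$ the core is free to vary, and \eqref{eq:mde} has no explicit solution in general. We show that at $\mu=0$ the fitted core has all $A_i$ close to $\lambda_c^2I$.

\begin{thm}\label{thm:tucker}
Let $k\ge3$, $n_i/n\to c_i\in(0,\infty)$ and $\mu=0$. Assume that
\begin{equation}\label{eq:bal}
\frac{\tau_c}{\lambda_c}\ge\frac{k-2}{2(k-1)},
\end{equation}
which holds if $c_1=\dots=c_k$. Then for every fixed $r\ge1$, in $L^1$,
$$\frac{|\hat\mu(r)|^2}{n\sigma^2}\to r\lambda_c^2,\qquad\frac{\nabla\cdot\hat\mu(r)}n\to r\lambda_c(\lambda_c-\tau_c).$$
Consequently $\df/n\to r\lambda_c^2$, and SURE underestimates the risk by $(2r\lambda_c\tau_c+o(1))n\sigma^2$.
\end{thm}

\begin{proof}
If the $c_i$ are equal, $\lambda'(\tau_e)=0$ means that $\tau_e=(k-2)g_1(\tau_e)$. Then $\tau_e/\lambda(\tau_e)$ is the right hand side of \eqref{eq:bal}, and \eqref{eq:bal} follows because $\tau/\lambda(\tau)$ is increasing. In general, put $y=\tau_c/\lambda_c$.

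\emph{Step 1: an inequality for cores.} We prove that every core satisfies
\begin{equation}\label{eq:core}
H(S)\le\Big(\frac{y^2}2-y\Big)|S|^2+\sum_i\tr\Gamma_i(yA_i^{1/2}).
\end{equation}
If $H(S)>-\infty$, then $S$ is regular and $\nu_S$ is supported in $(-\infty,1]$. The measure $\nu_{zS}$ is the image of $\nu_S$ under $w\mapsto w/z$, so $H(zS)\to H(S)$ as $z\downarrow1$. We may therefore assume that the support lies in $(-\infty,1)$. Then $H(S)=G(L^*)$ with $L^*=L(1)$.

For a positive definite tuple $L$, define $(\mathcal K_L\rho)_i=c_i^{-1}L_i\eta_i(\rho)L_i$. This map preserves the positive semidefinite cone. It is self-adjoint for the inner product $\sum_ic_i\tr(L_i^{-1}\rho_iL_i^{-1}\rho_i')$, and its quadratic form is $B$. Call $L$ \emph{stable} if $\mathcal K_L$ has spectral radius at most one. In that case
\begin{equation}\label{eq:stable}
B(\rho)\le\sum_ic_i\tr(L_i^{-1}\rho_i)^2.
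\end{equation}
The tuple $L^*$ is stable. Indeed, $\rho=-L'(1)$ is positive definite, and differentiation of \eqref{eq:mde} gives $\mathcal K_{L^*}\rho\preceq\rho$.

We claim that $L_i=A_i^{-1/2}g_i(yA_i^{1/2})$ is also stable. Otherwise the Perron--Frobenius theorem gives $\kappa>1$ and a nonzero $\rho\succeq0$ with $\eta_i(\rho)=\kappa c_iL_i^{-1}\rho_iL_i^{-1}$. Taking traces,
\begin{equation}\label{eq:pf1}
(k-1)\sum_i\tr\rho_iA_i=\sum_i\tr\eta_i(\rho)>\sum_ic_i\tr\rho_iL_i^{-2}.
\end{equation}
Pairing \eqref{eq:mde} at $z=1$ with $\rho$, and using that $\eta$ is self-adjoint,
\begin{equation}\label{eq:pf2}
\sum_i\tr\rho_iA_i=\sum_ic_i\tr\rho_i\big((L_i^*)^{-1}+\kappa L_i^{-1}L_i^*L_i^{-1}\big)\ge2\sum_ic_i\tr\rho_iL_i^{-1}.
\end{equation}
Now $A_iL_i(L_i+yI)=c_iI$, so an eigenvalue $u$ of $L_i^{-1}$ corresponds to the eigenvalue $c_iu^2/(1+yu)$ of $A_i$. With $p=(k-1)(k-2)$, condition \eqref{eq:bal} gives
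$$(u+2p)(1+yu)-(k-1)^2u\ge\frac{k-2}{2(k-1)}\big(u-2(k-1)\big)^2\ge0.$$
Hence $(k-1)^2A_i\preceq c_i(L_i^{-2}+2pL_i^{-1})$. This contradicts the sum of \eqref{eq:pf1} and $p$ times \eqref{eq:pf2}, and the claim follows.

Next we compare the two stable tuples. Put
$$N_i=(L_i^*)^{-1/2}L_i(L_i^*)^{-1/2},\qquad\Delta_i^\pm=(L_i^*)^{1/2}(N_i-I)_\pm(L_i^*)^{1/2}.$$
By \eqref{eq:mde}, $L^*$ is a stationary point of $G$. Expanding \eqref{eq:G} therefore gives
$$G(L)-G(L^*)=\sum_ic_i\tr(N_i-I-\log N_i)-\tfrac12B(\Delta^+-\Delta^-).$$
Since $\eta$ preserves positivity, $B(\Delta^+-\Delta^-)\le B(\Delta^+)+B(\Delta^-)$. Apply \eqref{eq:stable} at $L$ to $\Delta^+$ and at $L^*$ to $\Delta^-$. Then
$$B(\Delta^+)+B(\Delta^-)\le\sum_ic_i\tr\big((I-N_i^{-1})_+^2+(I-N_i)_+^2\big).$$
For $x>0$, Taylor's formula gives $(1-1/x)_+^2+(1-x)_+^2\le2(x-1-\log x)$. Thus $G(L^*)\le G(L)$. Finally, use $-|T|^2/2\le-y\ip TS+y^2|S|^2/2$ on the first term of \eqref{eq:G}. By \eqref{eq:Gamma}, the resulting bound on $G(L)$ is the right hand side of \eqref{eq:core}.

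\emph{Step 2: the upper bound.} Put $d=|S|/\sqrt r$. The function $a\mapsto\Gamma_i(y\sqrt a)$ is strictly concave and $\tr A_i=rd^2$. So \eqref{eq:core} gives
\begin{equation}\label{eq:up}
H(S)\le r\big(\Psi(yd)-yd^2\big),
\end{equation}
with strict inequality unless $A_i=d^2I$ for all $i$. The right hand side vanishes at $d=\lambda_c$. It is negative for $d>\lambda_c$, since $\Psi(t)/t^2$ is strictly decreasing. Proposition \ref{prop:count} and concentration show that $\limsup Ef_r(Z)^2\le r\lambda_c^2$.

\emph{Step 3: the lower bound.} We construct $r$ good rank one fits that are asymptotically orthogonal on average. The idea is the link between superconcentration and multiple peaks in \cite{Chatterjee}.

Step 1 in the proof of Theorem \ref{thm:one} shows that a scalar core $d\ge\lambda_c$ has $H(d)\le\Psi(\tau_c)-d\tau_c=-\tau_c(d-\lambda_c)$. Proposition \ref{prop:count}, with Gaussian concentration for large $d$, gives
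\begin{equation}\label{eq:mgf}
n^{-1}\log Ee^{n\tau_c\|Z\|}\le\tau_c\lambda_c+o(1).
\end{equation}
Write $Z=Z_1$ for a Brownian motion $(Z_s)$ whose entries have variance $s/n$. Let $x$ be the unit rank one tensor attaining $\|Z\|$, and put $a_s=E(x\mid Z_s)$. We apply the variational formula of \cite{Boue} with the drift $\tau_ca_s$, and use $\|Z+V\|\ge\|Z\|+\ip xV$. This gives
\begin{align*}
n^{-1}\log Ee^{n\tau_c\|Z\|}&\ge\tau_cE\Big\|Z+\tau_c\int_0^1a_s\dd s\Big\|-\frac{\tau_c^2}2\int_0^1E|a_s|^2\dd s\\
&\ge\tau_cE\|Z\|+\frac{\tau_c^2}2\int_0^1E|a_s|^2\dd s.
\end{align*}
We know that $E\|Z\|\to\lambda_c$, and $E|a_s|^2$ increases in $s$. Comparison with \eqref{eq:mgf} shows that $E|a_s|^2\to0$ for each $s<1$.

Given $Z_s$, take $r$ independent copies of $x$, and let $V\in M_r$ be their sum. Then
$$E|V|^2=r+r(r-1)E|a_s|^2\to r,\qquad E\ip{Z_s}V=rsE\|Z\|,$$
where the second identity uses $E(Z_s\mid Z)=sZ$. Since $\ip{Z_s}V\le f_r(Z_s)|V|$, the Cauchy--Schwarz inequality gives $\liminf Ef_r(Z)^2\ge rs\lambda_c^2$. Letting $s\uparrow1$ and using concentration proves the first limit. The limit of $\df/n$ follows because $\ip{\hat\mu(r)}Z=|\hat\mu(r)|^2$.

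\emph{Step 4: the divergence.} By \eqref{eq:up}, $H<0$ on the sphere $|S|^2=r\lambda_c^2$, except on the compact set where all $A_i=\lambda_c^2I$. On that set $H=0$, Lemma \ref{lem:flat} applies with a common $\delta$, and $\int(1-w)^{-1}\nu_S(\mathrm dw)=r\lambda_c(\lambda_c-\tau_c)$. The argument for $\beta<\beta_c$ in Step 5 of the proof of Theorem \ref{thm:one} now applies, with $W^\mu=0$ and $F$ a small compact neighborhood of this set.
\end{proof}

The tensor $V$ in Step 3 is a sum of $r$ rank one tensors. Under the assumptions of Theorem \ref{thm:tucker}, the limit of $\df/n$ is therefore the same for the projection onto any closed cone in $M_r$ that contains all such sums. An example is the set of tensors of border rank at most $r$.

\section{Numerical values}

Let $n_1=\dots=n_k=n$ and $\mu=0$, so that the risk is $\sigma^2\df$. In terms of $s=g_1(\tau_c)^2\in(0,1)$, the equation for $\tau_c$ becomes
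$$-ks\log s=(1-s)(1+(k-1)s),$$
and
\begin{gather*}
\lambda_c^2=\frac{(1+(k-1)s)^2}s,\qquad\beta_c^2=\frac1{s(1-s)^{k-2}},\\
\lambda_c(\lambda_c-\tau_c)=k(1+(k-1)s).
\end{gather*}
Table \ref{tab} was obtained by solving this equation numerically. The matrix case is included for comparison. There the leading singular values are asymptotic to $2\sigma\sqrt n$, and the bias is zero by \cite{Hansen}.

\begin{table}[h]
\begin{tabular}{cccccc}
\hline
$k$&parameters&divergence&$\df$&$E(\SURE)/\sigma^2$&$\beta_c$\\
\hline
2&2&4&4&4&1\\
3&3&5.13&8.24&2.02&2.09\\
4&4&6.35&12.9&$-0.18$&2.81\\
5&5&7.58&17.8&$-2.67$&3.43\\
\hline
\end{tabular}
\medskip
\caption{Limits for $\hat\mu(r)$ at $\mu=0$. The four middle columns are divided by $rn$.}\label{tab}
\end{table}

The change of sign between $k=3$ and $k=4$ matters for rank selection. Put $\hat\mu(0)=0$.

\begin{cor}
Let $n_1=\dots=n_k=n$ and $\mu=0$, fix $R\ge1$, and let $\hat r$ minimize SURE over $r\in\{0,\dots,R\}$. With probability tending to one, $\hat r=0$ if $k=3$ and $\hat r=R$ if $k\ge4$.
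\end{cor}

\begin{proof}
By Theorem \ref{thm:tucker},
$$\frac{\SURE(r)-\SURE(0)}{n\sigma^2}\to r\lambda_c(\lambda_c-2\tau_c)$$
in probability. The increasing function $\tau/\lambda(\tau)$ equals $1/2$ at $\tau_0=k/\sqrt{k+1}$, and by \eqref{eq:Psi},
$$\Psi(\tau_0)-\tau_0\lambda(\tau_0)=\frac k2\Big(\log(k+1)-\frac{2k}{k+1}\Big).$$
This is negative for $k=3$ and positive for $k\ge4$. Hence $\tau_c<\tau_0$ in the first case and $\tau_c>\tau_0$ in the second.
\end{proof}

\section{Final comments}

In the formulas above, matrices and tensors are separated by the sign of $\lambda'(0)=1-k/2$. For $k=2$ the positive root $\tau_c$ disappears, and the bias disappears with it. For $k\ge3$ the divergence records only how the current minimizer moves with the data, whereas the degrees of freedom also record switches to other minimizers. Physicists know this distinction as the gap between the linear response and the equilibrium susceptibility of a spin glass \citep{MPV}.

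Theorem \ref{thm:one} is a first order statement. It does not assert exact unbiasedness above the threshold, and it does not cover $\beta=\beta_c$. Theorem \ref{thm:tucker} leaves open nonzero means, unequal or growing ranks, and aspect ratios that violate \eqref{eq:bal}.

Finally, a strong signal does not by itself remove the bias, so the rank condition in \eqref{eq:A} cannot simply be dropped. Let $\mu$ have independent $\mathcal N(0,a^2\sigma^2)$ entries. Then $Y$ is rescaled noise and $E(Y-\mu\mid Y)=Y/(1+a^2)$. Since $\hat\mu(r)$ is homogeneous of degree one, the degrees of freedom and the expected divergence, averaged over $\mu$, are exactly those at $\mu=0$. The average bias of SURE is therefore the same for every $a$.

\end{document}
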